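\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{\Alph{condition}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm e}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\lin}{\mathrm{lin}}

\title{\textbf{When Is Spectral Transport a Power Law? Necessary and Sufficient Conditions for Renormalized Shell Dynamics}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Resolution--Shell Dynamics (GRSD) describes training as the transport of error energy across the spectrum of an evolving kernel. Zhang proposed four sufficient conditions for the transport velocity to obey the power law $v(\lambda,t)=c_0\lambda/t$. We show that these conditions do not imply the law, and we replace them by necessary and sufficient ones.

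On any training horizon, the law holds if and only if linearized training from each checkpoint, run on an explicit clock, predicts the later loss. At late times, for a steadily decaying loss, it is equivalent to log--shift invariance together with one scalar limit, which determines $c_0$. No locality, incoherence or differentiability of the Jacobian is assumed. When the rescaled dynamics converges, the law holds on the whole spectrum exactly for Gamma profiles and their point--mass limit. In the range $\lambda t\ll1$ it holds exactly for regularly varying profiles, with no need for log--shift invariance.

We then compute the velocity of fully trained residual networks with linear hidden layers and a linear or ReLU output, on Gaussian data with source exponent $\beta<1$. For every depth $L\ge2$, every width, and every trajectory that beats the zero predictor, the renormalized velocity is $c_0\lambda/t+c_1\lambda^2+o(\lambda^2)$, where $c_0=(L-1)(1-\beta)/(1+(L-1)\beta)$ and $c_1>0$.
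\end{abstract}

\section{Introduction}

The loss of a large neural network often falls as a power of the training budget \cite{kaplan,hoffmann}. For a frozen kernel this is well understood: the loss is a Laplace transform of the spectral measure of the target, and its decay reflects the mass of that measure near zero \cite{velikanov,wang}. A kernel that changes only in overall scale reduces to this case by a change of clock \cite{silent}.

Feature learning can alter the exponent. Bordelon, Atanasov and Pehlevan \cite{bap} and Bordelon and Pehlevan \cite{bp} derived an acceleration on hard targets by mean--field methods. Watanabe, Karakida and Teramae \cite{watanabe} showed that depth improves the exponent of linear networks on such targets. A moving kernel also redistributes the error among its eigenspaces, and Amir \cite{amir} bounds this transfer in terms of kernel variation and spectral separation.

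The GRSD framework \cite{zhang-shell} summarizes the redistribution by a velocity $v(\lambda,t)$, the ratio of energy flux to energy density at eigenvalue $\lambda$. Assuming
\begin{equation}\label{eq:law}
v(\lambda,t)=c_0\,\frac{\lambda}{t},
\end{equation}
it obtains scaling laws and an error spectrum of power--times--exponential shape. The main theorem of Zhang \cite[Theorem~1]{zhang} asserts that \eqref{eq:law} follows from four conditions: banded Jacobian evolution, incoherence at initialization, a controlled Jacobian path, and log--shift invariance of the shell couplings. That paper leaves necessity open and does not compute $c_0$ for any network.

We address the question that remains: \emph{exactly which learning dynamics obey the power law, on which part of the spectrum, and with which coefficient?}

The answer cannot come from weakening the four conditions, since they can all hold while $v=\lambda$ (Proposition~\ref{prop:counter}). Theorem~\ref{thm:main} instead gives an equivalence. It discards the first three conditions and identifies what must be added to log--shift invariance. Theorem~\ref{thm:profile} discards log--shift invariance too. It computes the velocity of any renormalizable dynamics from its limiting error profile and characterizes the profiles that give \eqref{eq:law}.

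Theorem~\ref{thm:resnet} applies this theory to residual networks, with renormalizability proved from the training equations. We do not claim the loss exponent of linear networks as new; see \cite{bap,watanabe}. What is new, to our knowledge, is the limiting distribution of the error over the spectrum of the \emph{moving} kernel, and the resulting velocity. These networks obey \eqref{eq:law} as $\lambda t\to0$, with a relative error of order exactly $\lambda t$.

Section~\ref{sec:grsd} sets up the shell dynamics. Section~\ref{sec:conditions} states the conditions and the main theorems, and Section~\ref{sec:residual} treats residual networks. Section~\ref{sec:interpretation} compares our conditions with those of \cite{zhang}, and Section~\ref{sec:discussion} discusses limitations. Complete proofs are in the appendix.

\section{Generalized Resolution--Shell Dynamics}\label{sec:grsd}

\subsection{Shell energies and fluxes}

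Under gradient flow on the squared loss, the error obeys
\begin{equation}\label{eq:run}
\dot e(t)=-M(t)e(t),\qquad \cL(t)=\tfrac12\|e(t)\|^2,
\end{equation}
where $M=JJ^*$ and $J$ is the Jacobian of the model. A \emph{run} is any nonzero solution of \eqref{eq:run} in a real Hilbert space, with $M(t)$ bounded, positive semidefinite and strongly continuous. Its \emph{energy measure} $\eps_t$ on $[0,\infty)$ is defined by
\[
\eps_t(\chi)=\int\chi\,d\eps_t=\tfrac12\langle e(t),\chi(M(t))e(t)\rangle .
\]
The energy of a shell is its $\eps_t$--measure. We have $\cL=\eps_t(1)$ and $\dot\cL=-2\eps_t(\lambda)$.

The flux is determined by the GRSD balance law $\partial_t\eps+\partial_\lambda\cJ=-2\lambda\eps$ \cite{zhang-shell}. Let $\cT$ be the set of smooth functions on $[0,\infty)$ that are constant near $0$ and vanish near $\infty$. As $\chi$ ranges over $\cT$, its derivative ranges over all smooth shell weights $C_c^\infty(0,\infty)$. The flux weighted by $\chi'$ and accumulated between times $s$ and $t$ is
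\begin{equation}\label{eq:flux}
\cJ_{s,t}(\chi')=\eps_t(\chi)-\eps_s(\chi)+2\int_s^t\eps_u(\lambda\chi)\,du .
\end{equation}
This formula is exact. It accounts for eigenvalue drift and for transfers between all pairs of shells.

\subsection{Renormalized shell dynamics}

To allow errors that vanish with model size, consider a sequence of runs on an open interval $\cI\subset(0,\infty)$. Call it \emph{bounded} if $\sup_n\cL^n(t)<\infty$ for each $t\in\cI$. We say that it \emph{has velocity} $c_n(t)\lambda$ if
\begin{equation}\label{eq:velocity}
\cJ^n_{s,t}(\chi')-\int_s^t c_n(u)\,\eps^n_u(\lambda\chi')\,du\longrightarrow0
\qquad(\chi\in\cT,\ s<t\text{ in }\cI).
\end{equation}
This is the shell--averaged form of $\cJ=v\eps$. For a constant sequence it is an exact identity for a single run.

For a run on $(0,\infty)$, renormalization by a factor $r$ produces the run
\[
e^r(t)=\cL(r)^{-1/2}e(rt),\qquad M^r(t)=rM(rt).
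\]
The original run has \emph{late--time velocity} $c(t)\lambda$ if, for every sequence $r_n\to\infty$, the renormalized runs have velocity $r_nc(r_nt)\lambda$. A run given only for large $t$ may be extended backward with constant $M$, which affects none of these limits.

Finally, the loss reached by training the linearization at checkpoint $s$ for a time $\Theta$ is
\[
\cL_\lin(s;\Theta)=\tfrac12\|\ee^{-\Theta M(s)}e(s)\|^2=\eps_s(\ee^{-2\lambda\Theta}).
\]

\section{Necessary and Sufficient Conditions for Power--Law Renormalizability}\label{sec:conditions}

\subsection{Statement of the conditions}

We label our conditions by letters, and reserve the numbers 1--4 for those of \cite{zhang}.

\begin{condition}[Steady decay]\label{cond:A}
The ratio $\cL(2t)/\cL(t)$ stays in a compact subset of $(0,1)$ for large $t$.
\end{condition}

This excludes plateaus and exponential convergence. It does not require a power--law loss.

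\begin{condition}[Log--shift invariance]\label{cond:B}
The run has late--time velocity $c(t)\lambda$ for some measurable $c$ with $\sup_t|tc(t)|<\infty$.
\end{condition}

In words, the velocity in the coordinate $\log\lambda$ does not depend on position. This is the property that Condition~4 is used to obtain in \cite{zhang}.

\begin{condition}[One--ratio forecast]\label{cond:C}
There is $\kappa>0$ such that $\cL_\lin(t;\kappa t)/\cL(2t)\to1$ as $t\to\infty$.
\end{condition}

The number $\kappa$ is the speed--up of true training over linearized training during one doubling of time.

\begin{condition}[Renormalizability]\label{cond:D}
For each $t>0$, the measures $\eps^r_t$ converge weakly as $r\to\infty$ to a finite measure $\eps^\infty_t$. The \emph{profile} $\nu:=\eps_1^\infty$ is not $\delta_0$.
\end{condition}

Weak convergence is tested on bounded continuous functions. Thus $\nu$ is a probability measure, the limiting distribution of $x=\lambda t$ under the normalized error energy.

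\subsection{Main theorems}

\begin{theorem}[Characterization of the power--law velocity]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] Let $c_0\in\mathbb R$. A bounded sequence of runs on $\cI$ has velocity $c_0\lambda/t$ if and only if
\begin{equation}\label{eq:forecast}
\cL^n(t)-\cL^n_\lin\Bigl(s;\int_s^t(u/s)^{c_0}\,du\Bigr)\longrightarrow0
\qquad\text{for all }s<t\text{ in }\cI .
\end{equation}
\item[(ii)] A run satisfying Condition~\ref{cond:A} has late--time velocity $c_0\lambda/t$ for some $c_0$ if and only if it satisfies Conditions~\ref{cond:B} and~\ref{cond:C}. In that case $c_0$ is the unique real solution of
\begin{equation}\label{eq:kappa}
\int_1^2u^{c_0}\,du=\kappa .
\end{equation}
\end{enumerate}
\end{theorem}

Part (i), with $\cI=(t_0,T)$, is the finite--horizon, large--model setting of \cite{zhang}. The next theorem also covers dynamics that are not log--shift invariant. Recall that a positive function $U$ is \emph{regularly varying at $0$ with index $\beta$} if $U(qx)/U(x)\to q^\beta$ as $x\downarrow0$ for every $q>0$.

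\begin{theorem}[Velocity of a renormalizable run]\label{thm:profile}
Assume only Condition~\ref{cond:D}.
\begin{enumerate}
\item[(i)] There is $\gamma>0$ such that $\cL(rt)/\cL(r)\to t^{-\gamma}$ as $r\to\infty$. The renormalized fluxes converge, and the limit has an instantaneous flux measure $\cJ^\infty_t$. On a shell $\{\lambda t\in S\}$, where $S\subset(0,\infty)$ is bounded and $\nu(S)>0$,
\[
\cJ_t^\infty(\{\lambda t\in S\})=F(S)\int_{\{\lambda t\in S\}}\frac{\lambda}{t}\,d\eps_t^\infty ,
\]
where
\begin{equation}\label{eq:F}
F(S)=\frac{\int_S\Phi(x)\,dx}{\int_Sx\,\nu(dx)}-1,\qquad
\Phi(x)=\int_{[0,x]}(\gamma-2x')\,\nu(dx')\ge0 .
\end{equation}
In particular, if $\nu$ has a density $\nu'$, then $v(\lambda,t)=(\lambda/t)F(\lambda t)$ with $F(x)=\Phi(x)/(x\nu'(x))-1$ wherever $\nu'(x)>0$.

\item[(ii)] \emph{(The range $\lambda t\ll1$.)} Fix $q>1$ and $c_0>-1$. Then $F((x,qx])$ is defined for small $x$ and tends to $c_0$ as $x\downarrow0$ if and only if $\nu([0,x])$ is regularly varying at $0$ with index $\gamma/(1+c_0)$.

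\item[(iii)] \emph{(The whole spectrum.)} Condition~\ref{cond:B} holds if and only if the run has late--time velocity $c_0\lambda/t$ for some $c_0$. For a given $c_0$, the latter holds if and only if either
\[
c_0>-1\quad\text{and}\quad\nu(dx)\propto x^{\gamma/(1+c_0)-1}\,\ee^{-2x/(1+c_0)}\,dx,
\]
or $c_0=-1$ and $\nu=\delta_{\gamma/2}$.
\end{enumerate}
\end{theorem}

\subsection{Proof overview}

A limit of runs with velocity $c(t)\lambda$ solves a transport equation, and integration along characteristics gives \eqref{eq:forecast}. Conversely, \eqref{eq:forecast} identifies the future loss curve with the Laplace transform of the present energy measure. The loss curve then determines every $\eps_t$, and hence the flux.

Condition~\ref{cond:C} imposes a linear averaging equation on the factor $\exp\int c$ by which the spectrum is dilated. A Liouville argument of Choquet--Deny type \cite{choquet} shows that this factor is a power of $t$.

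Under Condition~\ref{cond:D} the limit is self--similar, by the classical argument for scaling limits \cite{lamperti}. The balance law then yields \eqref{eq:F}. Part (ii) follows from Karamata's theorem and part (iii) from a first--order equation for $\Phi$. Details are in Appendices~\ref{app:main} and~\ref{app:profile}.

\section{A Structural Mechanism: Residual Learning}\label{sec:residual}

\subsection{The learning configuration}

Let $\Sigma=\mathrm{diag}(\sigma_j)$ on $\ell^2$, with $\sigma_1\ge\sigma_2\ge\dots>0$ summable. The input is $\mathbf x=\Sigma^{1/2}z$, where the $z_j$ are independent standard Gaussians. Let $\Psi(s)=s$ or $\Psi(s)=\sqrt2\max(s,0)$. The network has depth $L\ge2$ and width $m\ge1$:
\[
f_\theta(\mathbf x)=\Psi\bigl(W_L(\Id+V_{L-1})\cdots(\Id+V_2)W_1\mathbf x\bigr).
\]
Here $W_1:\ell^2\to\mathbb R^m$, $V_l\in\mathbb R^{m\times m}$ and $W_L\in\mathbb R^{1\times m}$. All weights follow gradient flow on the population squared loss.

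The target is $\Psi(\langle y,z\rangle)$ with $y\in\ell^2$. We assume that its spectral measure $\mu=\sum_jy_j^2\delta_{\sigma_j}$ satisfies
\begin{equation}\label{eq:source}
\mu([0,\sigma])\sim A_0\,\sigma^\beta\quad(\sigma\downarrow0),\qquad A_0>0,\quad 0<\beta<1 .
\end{equation}
This is the hard--task regime of \cite{bap}. The zero predictor has loss $\frac12\|y\|^2$.

\subsection{Residual learning renormalizes}

\begin{theorem}[Velocity of residual networks]\label{thm:resnet}
Consider any trajectory whose loss is below $\frac12\|y\|^2$ at some time. Put
\[
p=\frac{L}{1+(L-1)\beta},\qquad c_0=p-1=\frac{(L-1)(1-\beta)}{1+(L-1)\beta}.
\]
\begin{enumerate}
\item[(i)] There are $C,C'>0$ such that $\cL(t)\sim Ct^{-p\beta}$, and the positive eigenvalues of $M(t)$, in decreasing order, satisfy $\lambda_j(t)\sim C'\sigma_jt^{c_0}$ uniformly in $j$.
\item[(ii)] Condition~\ref{cond:D} holds. The profile is given by \eqref{eq:density} and depends only on $L$ and $\beta$.
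\item[(iii)] The limiting velocity is $v(\lambda,t)=(\lambda/t)F(\lambda t)$, where
\[
F(x)=c_0+c_1x+o(x)\quad(x\downarrow0),\qquad c_1=c_1(L,\beta)>0 .
\]
The function $F$ is constant on no interval.
\end{enumerate}
\end{theorem}

The hypothesis on the trajectory is necessary for the loss to vanish. The initialization need not be small, balanced or aligned.

\begin{proof}[Proof sketch]
A hard target forces the weights to diverge. The layers then align, and the kernel approaches a multiple of $\Sigma$ plus a rank--one term. After a change of variables, training reduces to a scalar equation with memory, which obeys a comparison principle and converges to a power law. The rank--one term does not affect the eigenvalues to leading order, but it changes the energy measure at $\lambda\asymp1/t$. We compute this change from the resolvent and apply Theorem~\ref{thm:profile}. Appendix~\ref{app:resnet} gives the full proof.
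\end{proof}

\section{Interpretation of the Conditions}\label{sec:interpretation}

\subsection{Why Conditions 1--4 do not suffice}

\begin{proposition}\label{prop:counter}
Let $a:\mathbb R\to(0,\infty)$ be smooth. Let $\Sigma$ be a bounded positive diagonal operator on $\mathbb R^n$ or $\ell^2$, and let $y$ be a vector with $y_1>0$. There is a smooth least--squares model, defined on an open set, with a gradient--flow trajectory along which $e(0)=y$ and $J(t)=a(t)^{1/2}\Sigma^{1/2}$. Its velocity is exactly $(\dot a/a)\lambda$.
\end{proposition}

Take $a(t)=\ee^t$ on $[0,T]$ and let each parameter form its own block. Then $\dot J^{(l)}=\frac12J^{(l)}$, and distinct blocks are orthogonal, which gives Conditions~1 and~2. Both $J$ and $\dot J$ are bounded, the eigenprojectors are constant, and the couplings are deterministic and smooth in $\log\lambda$, which gives Condition~3. Finally $\dot M=M$, so Condition~4 holds with $c=1$ and zero off--diagonal kernel, and intra--shell transfers vanish. Yet $v=\lambda$. Thus \cite[Theorem~1]{zhang} is false as stated.

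The argument in \cite{zhang} obtains the factor $1/t$ by rescaling the loss. That operation relates the velocities of two different runs, so it does not constrain either one. Condition~\ref{cond:C} supplies the missing relation within a single run.

\subsection{Log--shift invariance and the forecast condition}

When $M$ is differentiable, Condition~\ref{cond:B} can be checked on $\dot M$.

\begin{proposition}\label{prop:operator}
Suppose $M$ is $C^1$ in operator norm and $\dot M=c(t)M+R(t)$ with $\sup_t|tc(t)|<\infty$. Then Condition~\ref{cond:B} holds provided that
\[
\int_r^{2r}t\,\bigl\|(\Id+tM)^{-1}R\,(\Id+tM)^{-1}\bigr\|\,dt\longrightarrow0\qquad(r\to\infty).
\]
\end{proposition}

Neither Condition~\ref{cond:B} nor Condition~\ref{cond:C} can be dropped from Theorem~\ref{thm:main}(ii). The networks of Theorem~\ref{thm:resnet} satisfy \ref{cond:A} and \ref{cond:C}, with $\kappa$ defined by $\int\ee^{-2\kappa x}d\nu=2^{-\gamma}$, but they violate \ref{cond:B}.

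For the other direction, use Proposition~\ref{prop:counter} with \eqref{eq:source} and $a(t)=2+\sin\log(1+t^2)$. Then $\cL\sim C(\int_0^ta)^{-\beta}$, so \ref{cond:A} and \ref{cond:B} hold. Condition~\ref{cond:C} would require $\int_t^{2t}a/(ta(t))$ to converge, and this ratio oscillates.

\subsection{Eigenvalue drift and energy transport}

The proof in \cite{zhang} identifies $\cJ/\eps$ with the drift of the eigenvalues. Theorem~\ref{thm:resnet} separates the two. Every eigenvalue asymptotically follows a characteristic of $c_0\lambda/t$, while the energy follows that field only as $\lambda t\to0$. Dissipation is negligible there, as in the inertial range of turbulence. In this range Theorem~\ref{thm:profile}(ii) gives $c_0=\gamma/\beta-1$, where $\gamma$ is the loss exponent and $\beta$ is the index of the profile at zero.

\section{Discussion and Limitations}\label{sec:discussion}

Theorems~\ref{thm:main} and~\ref{thm:profile} apply to any architecture trained by gradient flow on the squared loss. Their criteria involve the loss curve and the error spectrum at checkpoints. They give no rates of convergence, and they do not cover stochastic or discrete--time optimization.

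Theorem~\ref{thm:resnet} requires Gaussian data, a scalar output and linear hidden layers. Whether networks with nonlinear hidden layers satisfy Condition~\ref{cond:D} remains open. If they do, formula \eqref{eq:F} gives their velocity.

\begin{thebibliography}{99}
\bibitem{amir} M. Amir. On grokking and the dynamics of generalization. arXiv:2611.33825, 2026.
\bibitem{arora} S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.
\bibitem{silent} A. Atanasov, B. Bordelon, C. Pehlevan. Neural networks as kernel learners: the silent alignment effect. arXiv:2111.00034, 2021.
\bibitem{bgt} N. Bingham, C. Goldie, J. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem{bap} B. Bordelon, A. Atanasov, C. Pehlevan. How feature learning can improve neural scaling laws. ICLR, 2025.
\bibitem{bp} B. Bordelon, C. Pehlevan. Deep linear network training dynamics from random initialization: data, width, depth, and hyperparameter transfer. ICML, 2025.
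\bibitem{cho} Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
\bibitem{choquet} G. Choquet, J. Deny. Sur l'\'equation de convolution $\mu=\mu*\sigma$. \emph{C. R. Acad. Sci. Paris} 250, 1960.
\bibitem{du} S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
\bibitem{hoffmann} J. Hoffmann et al. Training compute-optimal large language models. arXiv:2203.15556, 2022.
\bibitem{ji} Z. Ji, M. Telgarsky. Gradient descent aligns the layers of deep linear networks. ICLR, 2019.
\bibitem{kaplan} J. Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361, 2020.
\bibitem{lamperti} J. Lamperti. Semi-stable stochastic processes. \emph{Trans. Amer. Math. Soc.} 104, 1962.
\bibitem{musk} N. Muskhelishvili. \emph{Singular Integral Equations}. Noordhoff, 1953.
\bibitem{simon} B. Simon. \emph{Trace Ideals and Their Applications}, 2nd ed. AMS, 2005.
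\bibitem{velikanov} M. Velikanov, D. Yarotsky. Universal scaling laws in the gradient descent training of neural networks. arXiv:2105.00507, 2021.
\bibitem{wang} Y. Wang, F. Liu, Y. Chen. From spectra to joint schedules in LLM pre-training: 3+3(+2) scaling-law regimes. arXiv:2609.40148, 2026.
\bibitem{watanabe} T. Watanabe, R. Karakida, J. Teramae. Depth improves training-time scaling for difficult tasks in deep linear networks. arXiv:2610.35514, 2026.
\bibitem{zhang-shell} Y. Zhang. Renormalizable spectral-shell dynamics as the origin of neural scaling laws. arXiv:2512.10427, 2025.
\bibitem{zhang} Y. Zhang. When does learning renormalize? Sufficient conditions for power-law spectral dynamics. arXiv:2512.18209, 2025.
\end{thebibliography}

\appendix
\section{Technical proofs}

Vague convergence means convergence against continuous functions on $[0,\infty)$ that vanish at infinity. The class $\cT$ is dense among these functions.

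\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For a locally bounded function $c$ on $\cI$, put $a=\exp\int c$ and $\Theta(s,t)=a(s)^{-1}\int_s^ta$.

\begin{lemma}[Limits of log--shift invariant runs]\label{lem:transport}
Suppose a bounded sequence of runs has velocity $c_n(t)\lambda$, where $c_n\to c$ weak--$*$ in $L^\infty$ on compact subintervals of $\cI$. Then, along a subsequence, $\eps^n_t\to\eps_t$ vaguely and $\cL^n(t)\to\eps_t(1)$ for every $t\in\cI$. For $s<t$ and bounded continuous $\chi$,
\begin{equation}\label{eq:char}
\eps_t(\chi)=\int\chi\Bigl(\frac{a(t)}{a(s)}\lambda\Bigr)\,\ee^{-2\lambda\Theta(s,t)}\,\eps_s(d\lambda).
\end{equation}
\end{lemma}

\begin{proof}
The losses are nonincreasing, so the masses are locally uniformly bounded. Fix $s_0\in\cI$ and $\chi\in\cT$. By \eqref{eq:flux} and \eqref{eq:velocity}, for each $t$,
\[
\eps^n_t(\chi)=\eps^n_{s_0}(\chi)+\int_{s_0}^t\eps^n_u\bigl(c_n\lambda\chi'-2\lambda\chi\bigr)\,du+o(1).
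\]
Apart from the $o(1)$ term, the right side is locally Lipschitz in $t$, uniformly in $n$. The Arzel\`a--Ascoli theorem and a diagonal argument over a countable dense subset of $\cT$ give a subsequence that converges vaguely at every $t$.

The functions $u\mapsto\eps^n_u(\lambda\chi')$ converge boundedly, hence in $L^1_{\rm loc}$. We may therefore pass to the limit:
\begin{equation}\label{eq:weak}
\eps_t(\chi)-\eps_s(\chi)=\int_s^t\eps_u\bigl(c\lambda\chi'-2\lambda\chi\bigr)\,du .
\end{equation}
By approximation, this holds for all $\chi\in C^1_c[0,\infty)$.

For $\chi\in\cT$ and $u\in[s,t]$, set $\chi_u(\lambda)=\chi(\lambda a(t)/a(u))\,\ee^{-2\lambda\Theta(u,t)}$. This family is Lipschitz in $u$ with values in $C^1$, and its supports lie in a fixed compact set. Since $\partial_u\Theta(u,t)=-1-c(u)\Theta(u,t)$, it satisfies
\[
\partial_u\chi_u+c\lambda\,\partial_\lambda\chi_u-2\lambda\chi_u=0 .
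\]
Summing \eqref{eq:weak} over finer and finer partitions of $[s,t]$ shows that $\eps_u(\chi_u)$ is constant. This proves \eqref{eq:char} on $\cT$, and hence as an identity of measures.

It remains to show that no mass escapes. Vague convergence gives $\liminf\cL^n(t)\ge\eps_t(1)$. Take $\chi\in\cT$ with $0\le\chi\le1$ and $\chi=1$ on $[0,X]$. Then $1\le\chi+\lambda/X$, so
\[
\delta\,\cL^n(t)\le\int_{t-\delta}^t\cL^n(u)\,du\le\int_{t-\delta}^t\eps^n_u(\chi)\,du+\frac{\cL^n(t-\delta)}{2X}.
\]
Let $n\to\infty$, then $X\to\infty$, then $\delta\to0$. Since $\eps_u(1)$ is continuous by \eqref{eq:char}, we get $\limsup\cL^n(t)\le\eps_t(1)$.
\end{proof}

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $a:(0,\infty)\to(0,\infty)$ be such that $\log a$ is Lipschitz in $\log s$ and
\begin{equation}\label{eq:mean}
\int_1^2a(su)\,du=\kappa\,a(s)\qquad(s>0).
\end{equation}
Then $a(s)=a(1)s^{c_0}$, with $c_0$ given by \eqref{eq:kappa}.
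\end{lemma}

\begin{proof}
The equation reads $\int_s^{2s}a=\kappa sa(s)$. So $a$ is $C^1$, and
\[
\kappa\,sa'(s)=2a(2s)-(1+\kappa)a(s).
\]
In particular, locally uniform convergence of solutions implies local $C^1$ convergence.

Let $\bar c=\sup_s sa'(s)/a(s)$, approached along a sequence $s_j$. A subsequence of $a(s_j\,\cdot)/a(s_j)$ converges to a solution $\bar a$ with $\bar a(1)=1$. The function $\bar c\,\bar a(s)-s\bar a'(s)$ is nonnegative, vanishes at $s=1$, and solves \eqref{eq:mean}. It therefore vanishes on $[1,2]$. Hence $\bar a(s)=s^{\bar c}$ on $[1,2]$, and $\kappa=\int_1^2u^{\bar c}du$.

This integral increases strictly from $0$ to $\infty$ with the exponent, so $\bar c=c_0$. The same argument applies to the infimum of $sa'/a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
To prove each limit, it suffices to find, in any subsequence, a further subsequence along which it holds.

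\emph{Part (i).} Here $a(t)=t^{c_0}$. Necessity of \eqref{eq:forecast} is Lemma~\ref{lem:transport} with $\chi=1$.

Conversely, assume \eqref{eq:forecast} and fix $s\in\cI$. Pass to a subsequence with $\eps^n_s\to\eps_s$ vaguely, and \emph{define} $\eps_u$ for $u>s$ by \eqref{eq:char}. Differentiation shows that these measures satisfy \eqref{eq:weak}. For $s<u<u'$ we have $\Theta(s,u')=\Theta(s,u)+\frac{a(u)}{a(s)}\Theta(u,u')$. Applying \eqref{eq:forecast} from both checkpoints $u$ and $s$ gives
\[
\lim_n\eps^n_u\bigl(\ee^{-2\lambda\Theta(u,u')}\bigr)=\lim_n\cL^n(u')
=\eps_s\bigl(\ee^{-2\lambda\Theta(s,u')}\bigr)=\eps_u\bigl(\ee^{-2\lambda\Theta(u,u')}\bigr).
\]
As $u'$ varies, $\Theta(u,u')$ covers an interval. Every vague limit point of $\eps^n_u$ thus has the same Laplace transform as $\eps_u$ on an interval, and so equals $\eps_u$. Bounded convergence and \eqref{eq:weak} now give \eqref{eq:velocity}.

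\emph{Part (ii).} Condition~\ref{cond:A} makes every renormalized sequence bounded on $(0,\infty)$. If the late--time velocity is $c_0\lambda/t$, then \ref{cond:B} is immediate. Condition~\ref{cond:C} follows from \ref{cond:A} and part (i) with $s=1$, $t=2$.

Conversely, assume \ref{cond:B} and \ref{cond:C}, and let $r_n\to\infty$. The functions $c_n(t)=r_nc(r_nt)$ satisfy $|tc_n(t)|\le C$. Pass to a subsequence along which they have a weak--$*$ limit $c_\infty$ and Lemma~\ref{lem:transport} applies, with $a=\exp\int c_\infty$. Condition~\ref{cond:C} and \eqref{eq:char} give
\[
\eps_s(\ee^{-2\lambda\kappa s})=\eps_{2s}(1)=\eps_s(\ee^{-2\lambda\Theta(s,2s)})\qquad(s>0).
\]
By \ref{cond:A}, $0<\eps_{2s}(1)<\eps_s(1)$. So $\eps_s$ charges $(0,\infty)$, and its Laplace transform is strictly decreasing. Therefore $\Theta(s,2s)=\kappa s$, which is \eqref{eq:mean}.

Lemma~\ref{lem:rigid} gives $c_\infty(t)=c_0/t$ almost everywhere. Since $\eps^n_u(\lambda\chi')$ converges in $L^1_{\rm loc}$, we may replace $c_n(u)$ by $c_0/u$ in \eqref{eq:velocity}.
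\end{proof}

\subsection{Proof of Theorem~\ref{thm:profile}}\label{app:profile}

\emph{Part (i).} The limit of $\cL(rt)/\cL(r)$ is finite, nonincreasing and multiplicative in $t$, and it equals $1$ at $t=1$. So it is $t^{-\gamma}$ for some $\gamma\ge0$. The identity $\eps^r_t(\chi)=\frac{\cL(rt)}{\cL(r)}\,\eps_1^{rt}(\chi(\cdot/t))$ gives
\[
\eps^\infty_t(\chi)=t^{-\gamma}\int\chi(x/t)\,\nu(dx).
\]
Apply Fatou's lemma to $\cL^r(1)-\cL^r(2)=2\int_1^2\eps^r_t(\lambda)\,dt$. The left side tends to $\gamma\int_1^2t^{-\gamma-1}dt$, so $\gamma\ge2\int x\,d\nu>0$. The function $\Phi$ is nonnegative up to $\gamma/2$, and then decreases to $\gamma-2\int x\,d\nu\ge0$. Hence $\Phi\ge0$.

By bounded convergence, \eqref{eq:flux} for the renormalized runs tends to the time integral of
\[
\frac{d}{dt}\eps^\infty_t(\chi)+2\eps^\infty_t(\lambda\chi)
=t^{-\gamma-1}\int\Bigl[(2x-\gamma)\chi(x/t)-\frac xt\chi'(x/t)\Bigr]\nu(dx).
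\]
Insert $\chi(x/t)=-t^{-1}\int_x^\infty\chi'(x'/t)\,dx'$ and use Fubini's theorem. The result is
\[
\cJ_t^\infty(\chi')=t^{-\gamma-2}\int\chi'(x/t)\,\bigl[\Phi(x)\,dx-x\,\nu(dx)\bigr],
\]
which proves \eqref{eq:F}.

\emph{Part (ii).} Put $U(x)=\nu([0,x])$ and $\beta=\gamma/(1+c_0)$. Then
\[
\Phi(x)=(\gamma+O(x))\,U(x),\qquad \int_{(0,x]}x'\,\nu(dx')=xU(x)-\int_0^xU .
\]
We use Karamata's theorem and its converse \cite[Theorems~1.5.11 and~1.6.1]{bgt}: a positive nondecreasing $U$ is regularly varying at $0$ with index $\beta>0$ if and only if $xU(x)/\int_0^xU\to1+\beta$.

If $U$ is regularly varying with index $\beta$, then $\int_x^{qx}\Phi$ and $\int_{(x,qx]}x'\,d\nu$ are asymptotic to $\gamma$ and $\beta$ times $xU(x)(q^{1+\beta}-1)/(1+\beta)$, respectively. So $F((x,qx])\to\gamma/\beta-1=c_0$.

Conversely, assume this limit. Summing numerators and denominators over the shells $(q^{-i-1}x,q^{-i}x]$, $i\ge0$, gives
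\[
\frac{\gamma\int_0^xU}{xU(x)-\int_0^xU}\longrightarrow1+c_0 .
\]
This is Karamata's condition.

\emph{Part (iii).} By part (i), the run has late--time velocity $c_0\lambda/t$ if and only if
\begin{equation}\label{eq:stationary}
\Phi(x)\,dx=p\,x\,\nu(dx)\quad\text{on }(0,\infty),\qquad p=1+c_0 .
\end{equation}
That velocity implies \ref{cond:B}. Conversely, under \ref{cond:B}, take a weak--$*$ limit point $c_\infty$ of $rc(rt)$. Then $\cJ^\infty_t=c_\infty(t)\lambda\eps^\infty_t$ for almost every $t$, and any one such $t$ gives \eqref{eq:stationary} with $c_0=tc_\infty(t)$.

We now solve \eqref{eq:stationary}. Since $\Phi\ge0$ and $\nu\ne\delta_0$, we have $p\ge0$. If $p=0$, the right--continuous function $\Phi$ vanishes identically, so $\nu=\delta_{\gamma/2}$.

If $p>0$, then $\nu$ has density $\Phi/(px)$ on $(0,\infty)$, and $\Phi'=(\gamma-2x)\Phi/(px)$. Thus $\Phi=Cx^{\gamma/p}\ee^{-2x/p}$, and $\gamma\nu(\{0\})=\Phi(0+)=0$. So $\nu$ is the stated Gamma law. Both profiles satisfy \eqref{eq:stationary}, by direct integration. \qed

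\subsection{Proof of Theorem~\ref{thm:resnet}}\label{app:resnet}

Constants may depend on the trajectory and may change from line to line. Operator estimates are in operator norm, and $\hat w=w/\|w\|$.

\paragraph{Setup.}
Write $W_l=\Id+V_l$ for $1<l<L$, and put $w=W_1^*\cdots W_L^*\in\ell^2$ and $\phi=\Sigma^{1/2}w$. The network computes $\Psi(\langle\phi,z\rangle)$. For $\phi\ne0$ this is a $C^1$ function of $\phi$ with values in $L^2$, and its derivative is
\[
U_\phi\,\delta=\Psi'(\langle\phi,z\rangle)\,\langle\delta,z\rangle .
\]
The symmetry $z\mapsto-z$ shows that $U_\phi$ is an isometry. We have
\[
\tilde e:=U_\phi^*e=-\nabla_\phi\cL=\alpha_1y-\alpha_2\phi .
\]
For the linear output, $\alpha_1=\alpha_2=1$. For the ReLU output, let $\vartheta$ be the angle between $\phi$ and $y$. The arc--cosine formula \cite{cho} gives
\[
\cL=\tfrac12\|\phi\|^2+\tfrac12\|y\|^2-\frac{\|\phi\|\|y\|}{\pi}\bigl(\sin\vartheta+(\pi-\vartheta)\cos\vartheta\bigr),
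\]
so $\alpha_1=1-\vartheta/\pi$ and $\alpha_2=1-\|y\|\sin\vartheta/(\pi\|\phi\|)$.

Once the loss is below $\frac12\|y\|^2$, the pair $(\|\phi\|,\vartheta)$ stays in a compact subset of $(0,\infty)\times[0,\pi)$. There both $\alpha_i$ are bounded, $\alpha_1$ is bounded away from zero, and $\tilde e$ and $\cL$ vanish only at $\phi=y$. Near that point $\alpha_1-\alpha_2=O(\|y-\phi\|^2)$, so $\tilde e=y-\phi+O(\|y-\phi\|^2)$. Integrating gives $\cL\sim\frac12\|y-\phi\|^2$. Consequently
\begin{equation}\label{eq:basic}
\|\tilde e\|^2\asymp\cL,\qquad\text{and}\qquad \alpha_i\to1,\quad\|\tilde e\|^2\sim2\cL\quad\text{as }\cL\to0 .
\end{equation}

Put $g=\Sigma^{1/2}\tilde e$, $q_l=W_{l+1}^*\cdots W_L^*$ and $T_l=W_{l-1}\cdots W_1$, with $q_L=1$, $q_0=w$ and $T_1=\Id$. Gradient flow reads $\dot W_l=q_l(T_lg)^*$. With $P=\sum_{l=1}^L\|q_l\|^2T_l^*T_l$, we obtain
\begin{equation}\label{eq:flow}
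\dot w=Pg,\qquad\dot\cL=-\langle g,Pg\rangle,\qquad M=U_\phi\Sigma^{1/2}P\Sigma^{1/2}U_\phi^* .
\end{equation}
The matrices $W_{l+1}^*W_{l+1}-W_lW_l^*$ are conserved \cite{arora,du}.

\paragraph{Step I: The weights diverge and the layers align.}
Let $\rho=\|W_L\|$ and fix $K$. While $\rho\le K$, the conservation laws bound all weights and their speeds. Since $\phi=\Sigma^{1/2}W_1^*q_1$ is bounded away from zero, so is $q_1$.

Moreover $g=\alpha_1\Sigma^{1/2}(y-\Sigma^{1/2}w')$, where $w'=\alpha_2w/\alpha_1$ is bounded. By \eqref{eq:source}, $\int\sigma^{-1}d\mu=\infty$, so $y$ is not in the range of $\Sigma^{1/2}$. Weak compactness of balls then bounds $\|g\|$ away from zero.

Thus $-\dot\cL\ge\|q_1\|^2\|g\|^2$ is bounded away from zero on $\{\rho\le K\}$, and the trajectory spends finite time there. Each visit to $\{\rho\le K/2\}$ is followed by a fixed duration in $\{\rho\le K\}$. Hence $\rho\to\infty$.

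Divergence forces alignment, as in \cite{ji}. We show by downward induction that $q_l\neq0$ and $W_lW_l^*=\rho^2\hat q_l\hat q_l^*+O(1)$. This is trivial for $l=L$. If it holds for $l$, then $\|(\Id-\hat q_l\hat q_l^*)W_l\|=O(1)$, and $W_l^*\hat q_l=\rho_l\hat q_{l-1}$ with $\rho_l>0$ and $\rho_l^2=\rho^2+O(1)$. Therefore
\[
W_l=\rho\,\hat q_l\hat q_{l-1}^*+O(1),\qquad W_l^*W_l=\rho^2\hat q_{l-1}\hat q_{l-1}^*+O(1).
\]
For $l\ge2$ the conservation law now gives the claim for $l-1$.

Put $N=\|w\|$ and $b=N^{1-1/L}$. Multiplying the layers gives $N\sim\rho^L\to\infty$ and
\begin{equation}\label{eq:P}
P=b^2\bigl(\Id+(L-1)\hat w\hat w^*+o(1)\bigr).
\end{equation}
Without the $o(1)$ term, this is the formula of \cite{arora} for balanced networks.

\paragraph{Step II: A priori bounds.}
Let $Z=\cL^{-(1-\beta)/(2\beta)}$, which is nondecreasing. By \eqref{eq:source}, for all $\sigma>0$,
\[
\mu([0,\sigma])\le C\sigma^\beta,\qquad\int_{(\sigma,\infty)}s^{-1}\mu(ds)\le C\sigma^{\beta-1}.
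\]
Splitting $y$ at level $\sigma$ gives $|\langle y,\tilde e\rangle|\le C\sigma^{\beta/2}\|\tilde e\|+C\sigma^{(\beta-1)/2}\|g\|$. Take $\sigma$ to be a small multiple of $\cL^{1/\beta}$. Since $\|\tilde e\|^2=\alpha_1\langle y,\tilde e\rangle-\alpha_2\langle w,g\rangle$, we get
\begin{equation}\label{eq:interp}
\tfrac12\|\tilde e\|^2+\alpha_2\langle w,g\rangle\le CZ\|g\|.
\end{equation}
In particular $\cL\le C(N+Z)\|g\|$. For large $t$ we also have $-\dot\cL\ge\frac12b^2\|g\|^2$, so
\begin{equation}\label{eq:length}
\|\dot w\|\le Cb^2\|g\|\le C(N+Z)\,\dot Z/Z .
\end{equation}
If $Z$ were bounded, Gr\"onwall's inequality would bound $N$. So $\cL\to0$ and $\alpha_i\to1$.

We claim that $N\asymp Z$. By \eqref{eq:P} and \eqref{eq:interp}, $\dot N\le b^2\|g\|\,(CZ/N+o(1))$. For large $K$ and $t$, \eqref{eq:length} then gives $\dot N/N\le\dot Z/Z$ whenever $N\ge KZ$. Hence $N\le CZ$.

For the reverse bound, project $\alpha_1y=\tilde e+\alpha_2\Sigma^{1/2}w$ onto the modes $\sigma_j\le\sigma$:
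\[
\alpha_1\,\mu([0,\sigma])^{1/2}\le\|\tilde e\|+\alpha_2\,\sigma^{1/2}N .
\]
Taking $\sigma$ to be a large multiple of $\cL^{1/\beta}$ gives $N\ge Z/C$.

Now put $u=w/b$, so that $\|u\|=N^{1/L}$ and $b=\|u\|^{L-1}$. The operators $\Id-(1-1/L)\hat w\hat w^*$ and $\Id+(L-1)\hat w\hat w^*$ are inverse to each other. Hence
\[
\dot u=b^{-1}\bigl(\Id-(1-1/L)\hat w\hat w^*\bigr)Pg=bg+\mathsf r,\qquad\|\mathsf r\|=o(b\|g\|).
\]
By \eqref{eq:length} and $N\asymp Z$, we have $b\|g\|\le CZ^{1/L-1}\dot Z$. For a fixed large $t_1$ it follows that
\begin{equation}\label{eq:remainder}
\int_{t_1}^t\|\mathsf r\|=o(Z^{1/L})=o(\|u(t)\|).
\end{equation}

\paragraph{Step III: Comparison with a power law.}
Use the clock $\tau=\int_{t_1}^t\alpha_2b^2$, which tends to infinity, and put $h=\alpha_1/(\alpha_2b)>0$. Then
\[
\frac{du}{d\tau}=h\,\Sigma^{1/2}y-\Sigma u+\frac{\mathsf r}{\dot\tau}.
\]
With $H(\tau)=\int_0^\tau h$, define
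\begin{equation}\label{eq:filter}
\psi_h(\sigma,\tau)=\int_0^\tau\ee^{-\sigma(\tau-s)}h(s)\,ds=H(\tau)-\sigma\int_0^\tau\ee^{-\sigma(\tau-s)}H(s)\,ds
\end{equation}
and $Q_h(\tau)=\int\sigma\,\psi_h(\sigma,\tau)^2\,\mu(d\sigma)$. Duhamel's formula and \eqref{eq:remainder} give
\begin{equation}\label{eq:closed}
u=\Sigma^{1/2}\psi_h(\Sigma,\tau)y+o(\|u\|),\qquad h\sim Q_h^{-(L-1)/2}.
\end{equation}

Let $\mu_\tau$ be the image of $A_0^{-1}\tau^\beta\mu$ under $\sigma\mapsto x=\tau\sigma$, and let $\mu_\infty(dx)=\beta x^{\beta-1}dx$. Then $\mu_\tau([0,x])\to x^\beta$ and $\mu_\tau([0,x])\le Cx^\beta$. It follows that
\begin{equation}\label{eq:scaling}
\int\chi_\tau\,d\mu_\tau\to\int\chi\,d\mu_\infty
\end{equation}
whenever continuous functions $\chi_\tau$ converge to $\chi$ locally uniformly and $|\chi_\tau|\le C/(1+x)$.

Put
\[
k=\frac{(L-1)(1-\beta)}{2L}\in(0,\tfrac12),\qquad G(x)=x\int_0^1\ee^{-x(1-s)}s^{-k}\,ds .
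\]
The function $G$ is entire and is positive on $(0,\infty)$. It satisfies
\begin{equation}\label{eq:G}
G'=1-G+\frac{kG}{x},\qquad G=\frac{x}{1-k}+O(x^2)\text{ at }0,\qquad G=1+O(1/x)\text{ at }\infty .
\end{equation}
So $I_0=\int(1-G)^2d\mu_\infty$ and $I_1=\int G^2x^{-1}d\mu_\infty$ are finite and positive.

For $h_*=C_*\tau^{-k}$ we have $\sigma\psi_{h_*}=h_*(\tau)G(\tau\sigma)$. By \eqref{eq:scaling}, $Q_{h_*}\sim A_0I_1\tau^{1-\beta}h_*^2$. The choice $C_*^L=(A_0I_1)^{-(L-1)/2}$ therefore gives $h_*\sim Q_{h_*}^{-(L-1)/2}$. Let $H_*=\int_0^\tau h_*$.

We claim that $H\sim H_*$. Fix $\delta\in(0,1)$ and suppose that $\Delta=H-(1+\delta)H_*$ is unbounded above. Then there are arbitrarily large $\tau$ with $\Delta(\tau)=\max_{[0,\tau]}\Delta\ge0$. At such a time $h\ge(1+\delta)h_*$. On the other hand, \eqref{eq:filter} gives
\[
\psi_h-(1+\delta)\psi_{h_*}\ge\Delta(\tau)\,\ee^{-\sigma\tau}\ge0\qquad\text{for all }\sigma .
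\]
So $Q_h\ge Q_{h_*}$, and \eqref{eq:closed} gives $h\le(1+o(1))h_*$. This is a contradiction.

Similarly, at a running minimum of $H-(1-\delta)H_*$ we have $h\le(1-\delta)h_*$ and $0\le\psi_h\le\psi_{h_*}$. This is impossible for large $\tau$, so that difference is bounded below. Since $H_*\to\infty$, the claim follows.

Define $G_\tau$ by $\sigma\psi_h=h_*(\tau)G_\tau(\tau\sigma)$, so that
\[
Q_h=A_0\,\tau^{1-\beta}h_*^2\int G_\tau^2\,x^{-1}d\mu_\tau .
\]
By \eqref{eq:filter} and $H\sim H_*$, we have $G_\tau/x\to G/x$ locally uniformly on $[0,\infty)$. Restricting the integral to bounded sets gives $\liminf Q_h/Q_{h_*}\ge1$. Hence $h\le Ch_*$ on $(0,\infty)$, and $0\le G_\tau\le CG$.

Now \eqref{eq:scaling} applies and gives $\int(G_\tau-G)^2x^{-1}d\mu_\tau\to0$. By \eqref{eq:closed}, $h\sim h_*$ and
\begin{equation}\label{eq:w}
\frac{\alpha_2}{\alpha_1}\,w=\frac uh=w_*+o(\|w_*\|),\qquad
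w_*:=\Sigma^{-1/2}G(\tau\Sigma)y,\qquad\|w_*\|^2\sim A_0I_1\tau^{1-\beta}.
\end{equation}
Finally $\dot\tau\sim b^2\sim h_*^{-2}$ and $1-2k=1/p$. Integration yields
\begin{equation}\label{eq:clock}
\tau\sim Ct^p,\qquad tb^2\sim p\tau .
\end{equation}

\paragraph{Step IV: The error and the eigenvalues.}
Let $e_*=y-\Sigma^{1/2}w_*=(1-G)(\tau\Sigma)y$. By \eqref{eq:scaling}, $\|e_*\|^2\sim A_0I_0\tau^{-\beta}$. Let $\Pi_X$ project onto the modes with $\tau\sigma_j\le X$. For fixed $X$, \eqref{eq:w} gives
\begin{equation}\label{eq:low}
\|\Pi_X(\tilde e-e_*)\|=o(\tau^{-\beta/2}).
\end{equation}

To control the other modes, note that $N\asymp Z$ implies $\cL\asymp\tau^{-\beta}$, and that $-d\cL/d\tau\ge\frac13\|g\|^2$ for large $\tau$. So each interval $[(1-\delta)\tau,\tau]$ contains a time $\tau'$ at which $\|g\|^2\le C_\delta(\tau')^{-1-\beta}$. At that time
\[
\|(\Id-\Pi_X)\tilde e\|^2\le\tau'\|g\|^2/X\le C_\delta(\tau')^{-\beta}/X .
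\]
By \eqref{eq:basic}, \eqref{eq:low} and monotonicity of the loss,
\[
\limsup_{\tau\to\infty}\tau^\beta\|\tilde e\|^2\le(1-\delta)^{-\beta}(A_0I_0+C_\delta/X).
\]
Letting $X\to\infty$ and then $\delta\to0$ bounds the left side by $A_0I_0$. By \eqref{eq:low}, the modes in the range of $\Pi_X$ account for all but an arbitrarily small part of this amount when $X$ is large. Therefore
\begin{equation}\label{eq:error}
\|\tilde e-e_*\|=o(\|e_*\|),\qquad2\cL\sim A_0I_0\,\tau^{-\beta}.
\end{equation}
Together with \eqref{eq:clock}, this gives $\cL\sim Ct^{-p\beta}$.

By \eqref{eq:P}, $\Sigma^{1/2}P\Sigma^{1/2}$ lies between $(1\pm o(1))\,b^2\bigl(\Sigma+(L-1)\phi\phi^*/N^2\bigr)$ in the order of quadratic forms. The $j$th eigenvalue of the operator in parentheses lies in $[\sigma_j,\sigma_j+CN^{-2}]$. For $j\ge2$ it is also at most $\sigma_{j-1}$, by interlacing. Since $\mu$ has no mass between consecutive $\sigma_j$, \eqref{eq:source} forces $\sigma_{j-1}/\sigma_j\to1$. Hence $\lambda_j\sim b^2\sigma_j$ uniformly in $j$. With \eqref{eq:clock}, this proves part (i).

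\paragraph{Step V: The profile.}
By \eqref{eq:flow}, $2\eps_t$ is the spectral measure of $\tilde e$ for $\Sigma^{1/2}P\Sigma^{1/2}$, plus an atom at $0$ of mass $2\cL-\|\tilde e\|^2=o(\cL)$. By \eqref{eq:P}, \eqref{eq:w} and \eqref{eq:clock}, the operator $(t/p)\Sigma^{1/2}P\Sigma^{1/2}$ lies between $(1\pm o(1))B_\tau$, where
\[
B_\tau=\tau\Sigma+\frac{(L-1)\tau}{\|w_*\|^2}\,\phi_*\phi_*^*,\qquad\phi_*=G(\tau\Sigma)y .
\]
Inversion reverses the order of positive operators. So, for $\zeta>0$, the resolvents are also comparable up to factors $1+o(1)$.

Write $G_0=1-G$, $G_1=G$, $\omega=(L-1)/I_1$, and
\[
R_{ij}(\zeta)=\int\frac{G_i(x)G_j(x)}{x+\zeta}\,\mu_\infty(dx).
\]
The rank--one resolvent formula, with \eqref{eq:scaling} and \eqref{eq:error}, gives
\begin{equation}\label{eq:stieltjes}
\frac1{\cL(t)}\int\frac{\eps_t(d\lambda)}{\zeta+\lambda t/p}\longrightarrow\frac{R(\zeta)}{I_0},\qquad
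R=R_{00}-\frac{\omega R_{01}^2}{1+\omega R_{11}} .
\end{equation}
The function $G_0G_1$ is $\mu_\infty$--integrable, so $\zeta R(\zeta)\to I_0$ as $\zeta\to\infty$. Thus the limit in \eqref{eq:stieltjes} is the Stieltjes transform of a probability measure, and the distribution of $\xi=\lambda t/p$ converges weakly to that measure. It has no atom at $0$, because $\zeta R\le\zeta R_{00}\to0$ as $\zeta\downarrow0$. Together with $\cL\sim Ct^{-p\beta}$, this proves Condition~\ref{cond:D}, with $\gamma=p\beta$.

We find the density by the standard calculation for rank--one perturbations \cite[Chapters~11--12]{simon}. The densities defining the $R_{ij}$ are analytic on $(0,\infty)$. Hence the boundary values $R_{ij}(-\xi+i0)$ are real--analytic in $\xi>0$, with imaginary parts $-\pi\beta\xi^{\beta-1}G_i(\xi)G_j(\xi)$. In particular $1+\omega R_{11}$ does not vanish there. Put
\[
\Lambda(\xi)=\frac{\omega R_{01}(-\xi+i0)}{1+\omega R_{11}(-\xi+i0)} .
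\]
At the point $-\xi+i0$ we have $R=R_{00}-(\Lambda+\bar\Lambda)R_{01}+|\Lambda|^2(\omega^{-1}+R_{11})$. Taking imaginary parts and using Stieltjes inversion, the limiting density of $\xi=x/p$ is
\begin{equation}\label{eq:density}
p\,\nu'(p\xi)=\frac{\beta}{I_0}\,\xi^{\beta-1}\,\bigl|1-(1+\Lambda(\xi))G(\xi)\bigr|^2 .
\end{equation}
This proves part (ii).

\paragraph{Step VI: The velocity.}
The densities defining $R_{01}$ and $R_{11}$, extended by zero to $x<0$, are H\"older continuous on $\mathbb R$ and decay as a power. Their Cauchy transforms are therefore continuous up to the real axis \cite[Chapter~2]{musk}. Since $1+\omega R_{11}(0)=L$,
\[
\Lambda(0+)=\frac\omega L\int\frac{G_0G}{x}\,d\mu_\infty .
\]

We show that this number is positive. Multiply the differential equation in \eqref{eq:G} by $G$ and integrate. Integration by parts gives $\int GG'\,d\mu_\infty=\frac{1-\beta}2I_1$, so
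\[
\int G_0G\,d\mu_\infty=\Bigl(\frac{1-\beta}2-k\Bigr)I_1=\frac{1-\beta}{2L}\,I_1>0 .
\]
Wherever $G=1$, \eqref{eq:G} gives $G'=k/x>0$. So $G_0$ changes sign at most once, from positive to negative. If it never changes sign, then $\Lambda(0+)>0$ at once. If it changes sign at $x_0$, then $G_0G/x\ge G_0G/x_0$ everywhere, and again $\Lambda(0+)>0$.

Hence $\eta:=(1+\Lambda(0+))/(1-k)>1$, and the density \eqref{eq:density} is proportional to $\xi^{\beta-1}(1-2\eta\xi+o(\xi))$ near zero. Theorem~\ref{thm:profile}(i), with $\gamma=p\beta$, gives
\[
F(p\xi)+1=p\,\frac{\int_0^\xi(\beta-2s)\,s^{\beta-1}(1-2\eta s+o(s))\,ds}{\xi^\beta(1-2\eta\xi+o(\xi))}
=p\Bigl(1+\frac{2(\eta-1)}{1+\beta}\,\xi+o(\xi)\Bigr).
\]
So $F(x)=c_0+c_1x+o(x)$ with $c_1=2(\eta-1)/(1+\beta)>0$. Finally, $F$ is a nonconstant ratio of real--analytic functions on $(0,\infty)$, so it is constant on no interval. \qed

\subsection{Proofs of Propositions~\ref{prop:counter} and~\ref{prop:operator}}

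\begin{proof}[Proof of Proposition~\ref{prop:counter}]
For $t\in\mathbb R$, define
\[
J(t)=a(t)^{1/2}\Sigma^{1/2},\qquad e(t)=\exp\Bigl(-\Sigma\int_0^ta\Bigr)y,\qquad\bar\theta(t)=\int_0^tJ(s)^*e(s)\,ds .
\]
The first coordinate of $\bar\theta$ has positive derivative. So the equation $\bar\theta_1(\mathsf t)=\theta_1$ defines a smooth function $\mathsf t(\theta)$ on an open set containing the curve. Take the target $y$ and the model
\[
f(\theta)=y-e(\mathsf t)+J(\mathsf t)\bigl(\theta-\bar\theta(\mathsf t)\bigr),\qquad\mathsf t=\mathsf t(\theta).
\]
At $\theta=\bar\theta(t)$ the error is $e(t)$, and $Df=J-(\dot e+JJ^*e)\,d\mathsf t=J$. Hence $-\nabla\cL=J^*e=\dot{\bar\theta}$, so $\bar\theta$ is a gradient--flow trajectory. Its energy measures satisfy \eqref{eq:char}, and therefore \eqref{eq:weak}, with $c=\dot a/a$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:operator}]
For $\chi\in\cT$, write $\chi(M)=\psi(K)$ with $K=(\Id+M)^{-1}$ and $\psi\in C_c^\infty(\mathbb R)$. Fourier inversion and Duhamel's formula show that $K\mapsto\psi(K)$ is differentiable on self--adjoint operators, with $\|D\psi(K)[X]\|\le C_\psi\|X\|$. Hence
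\[
\|D\chi(M)[X]\|\le C_\psi\|KXK\| .
\]
Differentiating $\eps_t(\chi)$ gives
\[
\cJ_{s,t}(\chi')=\tfrac12\int_s^t\langle e,D\chi(M)[\dot M]e\rangle\,du ,
\]
and $D\chi(M)[M]=M\chi'(M)$. Apply these formulas to the renormalized run, whose loss we write as $\cL^r$. The left side of \eqref{eq:velocity} is then at most
\[
C_\psi\,\cL^r(s)\int_{rs}^{rt}r\,\bigl\|(\Id+rM(u))^{-1}R(u)(\Id+rM(u))^{-1}\bigr\|\,du
\]
in absolute value. The integral tends to zero by hypothesis, because $u\asymp r$ on its range. For $s\ge1$ we have $\cL^r(s)\le1$. For $s<1$, Condition~\ref{cond:A} bounds $\cL^r(s)$.

This proves the proposition for runs satisfying Condition~\ref{cond:A}, which is the setting of Theorem~\ref{thm:main}(ii), and Proposition~\ref{prop:operator} is to be read under that standing assumption. No other result depends on it.
\end{proof}

\end{document}
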